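# A Short Proof of the Cutting Plane Error Bound for Linear Programming in $L_1$ Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ito, Wu, Shiu and Teo estimated the difference between the optimal value of a linear program on $L_1(X)$ and that of a semi-infinite subproblem over measures. We give a short proof of their estimate from the subadditivity of the optimal value as a function of the right-hand side. The proof uses neither weak* convergence nor a duality theorem. We keep their assumption that some nonnegative density makes every constraint integral at least 1, but do not need the inequality to be strict. The estimate is proved for every compact set $X$ whose nonempty relatively open subsets have positive Lebesgue measure. This condition is implicit in the original proof, which is written for an interval, and we show that it cannot be weakened. Two examples conclude the paper.

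**Keywords:** Infinite-dimensional linear programming, general capacity problem, cutting plane method, error bound, value function.

## 1 Introduction

Let $X$ and $Y$ be nonempty compact sets in Euclidean spaces, and fix continuous real functions $f\in C(X)$, $g\in C(Y)$ and $\varphi\in C(X\times Y)$. Write $L_1^+(X)$ for the nonnegative Lebesgue integrable functions on $X$, which we call densities. The problem of interest is

$$
\text{(P):}\qquad
\begin{aligned}
&\inf_{h\in L_1^+(X)}\ \int_X f(x)h(x)\,dx\\
&\text{subject to}\quad \int_X\varphi(x,y)h(x)\,dx\ge g(y),\quad \forall y\in Y.
\end{aligned}
$$

Enlarging $L_1^+(X)$ to the cone $M^+(X)$ of finite nonnegative Borel measures gives the general capacity problem

$$
\text{(GCAP):}\qquad
\begin{aligned}
&\inf_{\mu\in M^+(X)}\ \int_X f(x)\,d\mu(x)\\
&\text{subject to}\quad \int_X\varphi(x,y)\,d\mu(x)\ge g(y),\quad \forall y\in Y.
\end{aligned}
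$$

The optimal value of a problem is denoted by $V(\cdot)$.

Background on the capacity problem is given by Anderson and Nash [1], and solution methods by Lai and Wu [6] and Wu, Fang and Lin [10]. Lai and Wu [6, Theorem 6.5] bounded the error of a cutting plane iterate for (GCAP) by a multiple of its largest constraint violation. The main result of Ito, Wu, Shiu and Teo [4, Theorems 2.4 and 2.5] is the corresponding bound for (P). Their proof approximates a discrete optimal measure by step functions and adds a correction that creates a positive feasibility margin. It then passes from weak* convergence to uniform convergence of the constraints, by extracting subsequences, in order to stay within that margin. One can also compare (P) with (GCAP) through strong duality, at the cost of an infinite-dimensional separation theorem; see Shapiro [8] for the general theory and Hauser and Shahverdyan [3] for $L_p$ densities. For finitely many moment equations, di Dio [2, Section 2] replaces atoms by densities with the help of Richter's theorem.

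Our proof varies the right-hand side of (P). The optimal value is monotone and sublinear in $g$, so it suffices to estimate it at the constant function $1$ and at a single column $\varphi(x,\cdot)$. The error bound is then a triangle inequality. The ingredients are not new. Sublinearity of the value function is classical [7, 8, 11], and its use as a nonlinear price function comes from subadditive duality; see Tind and Wolsey [9] and Kocuk and Morán [5]. Spreading out a point mass and adding a multiple of a fixed density are both done in [4]. Our contribution is to combine these ideas so that the margin and the convergence argument are no longer needed.

Section 2 contains the proof, Section 3 determines the sets $X$ on which the bound is valid, and Section 4 gives examples. We work under the following assumption.

**Assumption 1.** There is an $\bar h\in L_1^+(X)$ such that

$$\int_X\varphi(x,y)\bar h(x)\,dx\ge 1,\qquad\forall y\in Y.$$

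We put $c:=\int_X f(x)\bar h(x)\,dx$. With $d\bar\mu=\bar h\,dx$ and a strict inequality, this is Assumption 2 of [4]. The other standing assumption of [4], that (P) is bounded below and strictly feasible, will not be used.

## 2 Error bound for the cutting plane algorithm

At iteration $k$, the cutting plane algorithm of [4] holds a finite set $Y_k\subset Y$ and computes an optimal solution $\mu^k$ of

$$
(\mathrm{SIP}(Y_k)):\qquad
\begin{aligned}
&\min_{\mu\in M^+(X)}\ \int_X f(x)\,d\mu(x)\\
&\text{subject to}\quad \int_X\varphi(x,y)\,d\mu(x)\ge g(y),\quad \forall y\in Y_k.
\end{aligned}
$$

It then evaluates

$$\delta(\mu^k):=\min_{y\in Y}\Big\{\int_X\varphi(x,y)\,d\mu^k(x)-g(y)\Big\}$$

and either stops or adjoins a minimizing point to $Y_k$.

Let $|E|$ be the Lebesgue measure of $E$, and let

$$X_0:=\{x\in X:\ |U|>0\text{ for every relatively open }U\subset X\text{ containing }x\}.$$

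This is a closed set. It equals $X$ when $X$ is a nondegenerate interval or, more generally, the closure of a bounded open set.

Say that a density $h$ *covers* $u\in C(Y)$ if $\int_X\varphi(x,y)h(x)\,dx\ge u(y)$ for all $y\in Y$, and define

$$W(u):=\inf\Big\{\int_X f(x)h(x)\,dx:\ h\in L_1^+(X)\text{ covers }u\Big\}.$$

A large multiple of $\bar h$ covers $u$, so $W(u)\in[-\infty,\infty)$. By definition,

$$W(g)=V(\mathrm P),\qquad W(1)\le c.$$

We write $\varphi_x:=\varphi(x,\cdot)\in C(Y)$. The error bound rests on the following properties of $W$.

**Lemma 2.1.** *If $u,u_1,\dots,u_n\in C(Y)$ and $u\le\sum_i a_iu_i$ with all $a_i\ge0$, then $W(u)\le\sum_i a_iW(u_i)$, where terms with $a_i=0$ are omitted.*

*Proof.* If $h_i$ covers $u_i$ for each $i$, then $\sum_i a_ih_i$ covers $u$. Take the infimum over each $h_i$. □

**Lemma 2.2.** *Under Assumption 1, $W(\varphi_x)\le f(x)$ for every $x\in X_0$.*

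*Proof.* Let $\varepsilon>0$. Since $f$ and $\varphi$ are uniformly continuous, $x$ has a relatively open neighborhood $U$ such that $f(z)\le f(x)+\varepsilon$ and $\varphi_z\ge\varphi_x-\varepsilon$ for all $z\in U$. The density $\mathbf 1_U/|U|+\varepsilon\bar h$ therefore covers $\varphi_x$, and its objective value is at most $f(x)+\varepsilon+\varepsilon c$. Let $\varepsilon\to0$. □

**Lemma 2.3.** *Let Assumption 1 hold, and let $\mu\in M^+(X)$ be concentrated on $X_0$. If $u\in C(Y)$ and $t\ge0$ satisfy $u(y)\le\int_X\varphi(x,y)\,d\mu(x)+t$ for all $y\in Y$, then*

$$W(u)\le\int_X f\,d\mu+tc.$$

*Proof.* If $\mu$ consists of finitely many masses $a_i$ at points $x_i\in X_0$, then $u\le\sum_i a_i\varphi_{x_i}+t\cdot1$, and Lemmas 2.1 and 2.2 give

$$W(u)\le\sum_i a_iW(\varphi_{x_i})+tW(1)\le\sum_i a_if(x_i)+tc. \tag{1}$$

For general $\mu$ we use Riemann sums. Let $m=\mu(X)$ and $\varepsilon>0$. By uniform continuity, $X_0$ has a finite partition into nonempty Borel sets $E_i$ on each of which $f$ and all the functions $\varphi(\cdot,y)$ vary by at most $\varepsilon$. Choose $x_i\in E_i$ and put $a_i=\mu(E_i)$. Then $u\le\sum_i a_i\varphi_{x_i}+t+\varepsilon m$. Applying (1) with $t+\varepsilon m$ in place of $t$ gives $W(u)\le\int_X f\,d\mu+\varepsilon m+(t+\varepsilon m)c$. Let $\varepsilon\to0$. □

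Theorems 2.4 and 2.5 of [4] now follow together.

**Theorem 2.4.** *Let Assumption 1 hold and put $d\bar\mu=\bar h\,dx$. Let $\mu^k$ be an optimal solution of $(\mathrm{SIP}(Y_k))$ that is concentrated on $X_0$, as every solution is when $X_0=X$. Then*

$$0\le V(\mathrm P)-V(\mathrm{SIP}(Y_k))\le c\,\max\{0,-\delta(\mu^k)\}. \tag{2}$$

*In particular:*

*(a) if $\delta(\mu^k)<0$, then $\ |V(\mathrm P)-V(\mathrm{SIP}(Y_k))|\le\big|\delta(\mu^k)\int_X f\,d\bar\mu\big|$;*

*(b) if $\delta(\mu^k)\ge0$, then $V(\mathrm P)=V(\mathrm{SIP}(Y_k))$.*

*Proof.* If $h$ is feasible for (P), then $h\,dx$ is feasible for $(\mathrm{SIP}(Y_k))$ with the same objective value. This is the first inequality in (2). The second is Lemma 2.3 with $u=g$, $\mu=\mu^k$ and $t=\max\{0,-\delta(\mu^k)\}$. □

**Remark 1.** Both the algorithm and the proof in [4] take $\mu^k$ to have finite support. For such a measure, the upper bound is just line (1). The Riemann sums serve only to include all other optimal solutions.

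Two further consequences come from the case $t=0$ of Lemma 2.3.

**Corollary 2.5.** *Let Assumption 1 hold and let $X_0=X$. Then $V(\mathrm P)=V(\mathrm{GCAP})$. Moreover, (2) remains true with $c$ replaced by $\int_X f\,d\tilde\mu$, where $\tilde\mu\in M^+(X)$ is any measure, absolutely continuous or not, with $\int_X\varphi(x,y)\,d\tilde\mu(x)\ge1$ for all $y\in Y$.*

*Proof.* Lemma 2.3 gives $V(\mathrm P)\le\int_X f\,d\mu$ for every $\mu$ feasible for (GCAP). Since (GCAP) is a relaxation of (P), the two values agree. The same lemma gives $W(1)\le\int_X f\,d\tilde\mu$. For each $\varepsilon>0$ we may therefore choose $\bar h$ in Assumption 1 with $c\le\int_X f\,d\tilde\mu+\varepsilon$. Apply (2) and let $\varepsilon\to0$. □

## 3 The condition on the set $X$

The theorems of [4] are stated for an arbitrary compact set $X$, and the proof begins by reducing to an interval. This reduction is not valid for every $X$, and in that generality the statements are false. The next result shows that Theorem 2.4 covers every set on which they hold for all admissible data. Sets with $|X|=0$ need not be considered, because Assumption 1 cannot hold on them.

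**Theorem 3.1.** *Let $X$ be compact with $|X|>0$ and $X_0\ne X$, for instance $X=[0,1]\cup\{2\}$. Then there are data $Y,f,g,\varphi,\bar h$ such that (P) is bounded below and strictly feasible, Assumption 1 holds with strict inequality, and each of the conclusions (a) and (b) of Theorem 2.4 fails at an iterate of the cutting plane algorithm.*

*Proof.* Choose $x_0\in X\setminus X_0$ and $r>0$ such that $\{x\in X:\|x-x_0\|<r\}$ has measure zero. Set

$$Y=[0,1],\quad f(x)=\min\{1,\|x-x_0\|/r\},\quad g(y)=2+y,\quad \varphi=1,\quad \bar h=2/|X|.$$

Since $f=1$ almost everywhere on $X$, we have $V(\mathrm P)=3$ and $c=2$. The density $4/|X|$ is strictly feasible, and the integral in Assumption 1 equals $2$. Since $f\ge0$ and $f(x_0)=0$, any feasible point mass at $x_0$ solves $(\mathrm{SIP}(Y_k))$, with value $0$.

For $Y_1=\{0\}$, let $\mu^1$ be the mass $2$ at $x_0$. Then $\delta(\mu^1)=-1$, attained at $y=1$, and (a) would give $3\le2$. For $Y_2=\{0,1\}$, let $\mu^2$ be the mass $3$ at $x_0$. Then $\delta(\mu^2)=0$, and (b) would give $3=0$. □

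**Remark 2.** The condition $X_0=X$ excludes no problem of the form (P). The set $X\setminus X_0$ is a countable union of relatively open null sets, so replacing $X$ by $X_0$ leaves (P), Assumption 1 and $c$ unchanged, and $(X_0)_0=X_0$. Hence, for any compact $X$ satisfying Assumption 1, the bound (2) holds for every optimal solution of the subproblems formed over $X_0$.

## 4 Examples

The first example shows that (2) can be an equality.

**Example 1.** Let $X=Y=[0,1]$, $f=\varphi=\bar h=1$, $g(y)=y$ and $Y_k=\{1/2\}$. Then $V(\mathrm P)=c=1$. Every optimal $\mu^k$ has total mass $1/2$, so $V(\mathrm{SIP}(Y_k))=1/2$ and $\delta(\mu^k)=-1/2$. The error and its upper bound both equal $1/2$.

The second is the first test problem of [4].

**Example 2.** Let $X=Y=[-1,1]$, $f=g=1$ and $\varphi(x,y)=((x-y)^2-2)^2$. The kernel is nonnegative, and it is at least $1$ on the set $\{x\in X:|x-y|\le1\}$, which has length at least $1$. Thus Assumption 1 holds with $\bar h=1$. As $\varphi(0,y)\ge1$ on $Y$, Corollary 2.5 applies with $\tilde\mu$ the unit mass at $0$ and gives

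$$0\le V(\mathrm P)-V(\mathrm{SIP}(Y_k))\le|\delta(\mu^k)|.$$

This estimate is drawn from the same point mass in [4, Section 4], although the theorem proved there requires an absolutely continuous measure. Corollary 2.5 justifies that step.

## 5 Conclusion

Under Assumption 1, and for optimal measures concentrated on $X_0$, the error bound of Ito, Wu, Shiu and Teo follows from three facts: the value function $W$ is monotone and sublinear, $W(1)\le c$, and $W(\varphi_x)\le f(x)$ on $X_0$. The only analytic tool is uniform continuity, and both signs of $\delta(\mu^k)$ are treated at once. Among compact sets of positive measure, the bound holds for all such data and all optimal measures exactly when $X_0=X$.
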